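# Parameter-Free Decentralized Bilevel Optimization without Gradient Tracking: Optimal Rates under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized bilevel methods usually need stepsizes tuned to unknown constants, together with tracker variables that cancel the effect of heterogeneous data. AdaSDBO was proposed to remove both requirements when gradients are exact. We show that its guarantee fails under heterogeneity. We then reach its goal by other means, including for stochastic gradients.

Our main algorithm keeps no trackers and is told nothing about the losses, the noise level $\sigma$, the number of agents $n$, the network or the horizon $T$. It attains the rate $O(\sigma/\sqrt{nT}+\log T/T)$ under bounded variance and without a uniform bound on lower-level heterogeneity. The first term is optimal and gives linear speedup with no logarithmic loss. We prove that the second term is optimal among methods with synchronized stepsizes, even if these are negative or chosen with hindsight. For exact gradients, we remove the remaining logarithm by gossiping gradients modulo a lattice. This gives a parameter-free, tracker-free and dimension-free $O(1/T)$ rate.

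## 1 Introduction

In decentralized bilevel optimization, agents on a network minimize a loss that depends on the solution of a second, jointly held problem. Efficient methods update an upper-level variable, a lower-level variable and an auxiliary variable together (Dagréou et al., 2022; Dong et al., 2023).

These methods have two costs. Their stepsizes depend on constants that no agent knows. Also, local gradients do not vanish at the global solution, so each variable is usually paired with a tracker of the same dimension.

Zhai, Yan and Zhang (2025) proposed AdaSDBO to avoid both costs. It sets stepsizes from accumulated gradient norms and exchanges only scalars besides the iterates. They state a rate of $O(\log^4T/T)$ for exact gradients and leave the stochastic case open. Local norms, however, cannot distinguish distance from a solution from heterogeneity or noise. As a result, the stated rate does not hold (Proposition 2.1), and the underlying question remains:

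> **Can agents that keep no trackers, and know nothing about the problem, the noise or the network, converge at the rate of a tuned method?**

### 1.1 Main Contributions

- **An optimal rate with no parameters.** Algorithm 1 achieves $O(\sigma/\sqrt{nT}+\log T/T)$ for all $T$ simultaneously (Theorem 3.8). The constant is polynomial in the problem constants and independent of the network and the dimension.
- **The limit of stepsize design.** Synchronized stepsizes cannot beat $\log T/T$, and nonincreasing nonnegative ones cannot beat $T^{-2/3}$ (Theorem 3.10). On one two-agent network, deliberately inconsistent stepsizes do better (Proposition 3.11).
- **Beyond that limit.** With exact gradients, Algorithm 2 achieves $O(1/T)$ without trackers or problem parameters (Theorem 3.12). Its number of gossip rounds per step does not grow with the accuracy.

**Table 1.** Bounds on $\|\nabla\Phi\|^2$ after $T$ rounds.

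| Method | Noise | Rate | Trackers | Must know |
|---|---|---|---|---|
| SLDBO (Dong et al., 2023) | no | $1/T$ | yes | problem and network constants |
| SPARKLE (Zhu et al., 2024) | yes | $1/\sqrt{nT}$, leading term | yes | problem and network constants |
| AdaSDBO (Zhai et al., 2025) | no | no better than $1/\log^2T$ | no | nothing |
| **Algorithm 1** | yes | $\sigma/\sqrt{nT}+\log T/T$ | no | nothing |
| **Algorithm 2** | no | $1/T$ | no | $T$ |

### 1.2 Related Works

**Bilevel and adaptive methods.** We use the search direction of Dagréou et al. (2022). Its stochastic decentralized versions (Kong et al., 2024; Zhu et al., 2024) are tuned. Tuning-free bilevel methods are known for a single agent with exact gradients (Yang et al., 2025; Shi et al., 2025). Gong et al. (2025) adapt to the noise level for a single agent, up to logarithms. Parameter-free decentralized methods are known for single-level problems (Li et al., 2024; Chen et al., 2026).

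**Methods without trackers.** Repeated gossip between gradient steps appears in Jakovetić et al. (2014) and Berahas et al. (2019). It is combined with minibatches in Lu and De Sa (2021) and Yuan et al. (2022). Earlier lower bounds treat power-law stepsizes (Jakovetić et al., 2014), constant stepsizes (Koloskova et al., 2020), and linear time-invariant methods (Sundararajan et al., 2019).

**Borrowed tools.** Our restart schedule is in the spirit of Luby et al. (1993). Our lower bound uses a zero-chain, as in Carmon et al. (2020). Recovering a sum from lattice residues comes from coding theory (Nazer and Gastpar, 2011). Modular arithmetic has also been used to shorten messages in distributed learning (Bonawitz et al., 2019; Lu and De Sa, 2020; Davies et al., 2021). We use it to remove heterogeneity from gossip.

### 1.3 Comparisons with Prior Approaches

To our knowledge, Algorithm 1 is the first parameter-free decentralized stochastic bilevel method with linear speedup. It needs no projection radius, and its noise term has no logarithm even when $n=1$. The tracker-free method NEAR-DGD$^+$ (Berahas et al., 2019) needs a growing number of gossip rounds per step to converge exactly. Algorithm 2 needs only a fixed number.

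## 2 Algorithm Development

### 2.1 Problem Model

The agents solve
$$
\min_x\ \Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y l(x,y),
$$
where $f=\frac1n\sum_if_i$ and $l=\frac1n\sum_il_i$. For $z=(x,y,v)$, agent $i$ can evaluate or sample
$$
G_i(z)=\big(\nabla_xf_i-\nabla^2_{xy}l_i\,v,\ \ \nabla_yl_i,\ \ \nabla^2_{yy}l_i\,v-\nabla_yf_i\big).
$$
Put $G=\frac1n\sum_iG_i$, and let $v^*(x)=[\nabla^2_{yy}l]^{-1}\nabla_yf$ at $(x,y^*(x))$. Then $G(x,y^*(x),v^*(x))=(\nabla\Phi(x),0,0)$.

All agents start at $z=0$ and share a round counter. In one round, an agent may draw one sample and send one vector and $O(1)$ scalars to its neighbors. Gossip means replacing $z_i$ by $\sum_jw_{ij}z_j$, for a mixing matrix $W=(w_{ij})$. A bar denotes an average over agents.

Each of our methods stores the iterate, one work buffer and $O(1)$ scalars. Only the iterate and the scalars persist from one step to the next.

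### 2.2 Algorithm Development

**Why local norms fail.** AdaSDBO divides its upper-level step $\gamma_x$ by $m^x\max(m^y,m^v)$. Each squared accumulator $(m^\bullet)^2$ is a gossiped running sum of squared local direction norms.

**Proposition 2.1.** *Let $n=2$, $w_{ij}=\frac12$, $x=(w,a)$, and*
$$
f_{1,2}=\log(1+e^{-w})\pm a,\qquad l_{1,2}=\tfrac12(y\mp1)^2 .
$$
*For any positive coefficients and initial accumulators, AdaSDBO started at $0$ satisfies, for every $t$,*
$$
\|\nabla\Phi(\bar x_t)\|\ge\big(2+\gamma_xe^{\gamma_x}(1+\log(t+1))\big)^{-1}.
$$

This example meets all the assumptions of Zhai et al. (2025), so it contradicts their main theorem. Their proof treats each local gradient as vanishing at the global lower-level solution, which is true only of the average.

**Measuring displacement.** We instead measure how far an agent has moved after a step followed by gossip. Heterogeneity cancels in this displacement, and its noise variance is divided by $n$. No agent needs to know $n$ for this to happen.

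An *epoch* has two parameters: a batch size $B$ and a scale $M$. The scale sets the stepsize matrix
$$
\Lambda=\operatorname{diag}(M^{-2}I_x,\ M^{-1}I_y,\ M^{-1}I_v).
$$
*Stage* $j=0,1,2,\dots$ consists of the epochs
$$
(M,B)=(2^m,\,2^{j-4m}),\qquad m=0,\dots,\lfloor j/4\rfloor .
$$
Number all epochs $e=1,2,\dots$ in this order. The values $M^3B$ in stage $j$ sum to at most $2^{j+1}$.

**Algorithm 1 (at agent $i$).** Keep a label $(e,\tau)$, initially $(1,0)$. Until time $\tau$, hold $z_i=0$ and $A_i=0$. From time $\tau$, repeat the following *block* with the parameters of epoch $e$.

1. For $B$ rounds, keep $z_i$ fixed and average $B$ samples of $G_i(z_i)$ into $g_i$.
2. Set $(z_i^{\rm old},z_i)\leftarrow(z_i,\ z_i-\Lambda g_i)$. The vector $z_i^{\rm old}$ reuses the buffer of $g_i$.
3. Gossip $z_i$ for $B$ rounds. Let $d_i$ be the largest distance from $z_i$ to an in-neighbor's vector just before the last averaging.
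4. At the resulting time $t$, add $\|\Lambda^{-1}(z_i-z_i^{\rm old})\|^2$ to $A_i$. Raise an *alarm* if $A_i>M^3$ or $d_i>t^{-2}$.

Labels are handled as follows.

- In every round, adopt the lexicographically largest label among your own and those of your in-neighbors.
- Raise an alarm upon adopting a label whose start time has already passed.
- An alarm at time $t$ in epoch $e$ *proposes* the label $(e+1,\ t+B_{e+1})$ and makes it your own.
- Any change of label aborts the block and resets $z_i$ and $A_i$ to zero.

If a neighbor sends no vector in a gossip round, use your own in its place.

**Gossiping residues.** Near a solution the vectors $G_i$ can be large while their average is small. Reducing them modulo a lattice makes each of them small, and the average can still be recovered.

In every dimension there is a lattice $\mathcal L$ with covering radius at most $1$ and minimum distance at least $\frac12$ (Rogers, 1950). Fix such a lattice. Let $\mathcal F=\bigcup_{m=1}^M\frac1m\mathcal L$ and $P=16M^6$. Write $[\cdot]_{\mathcal S}$ for a nearest point of $\mathcal S$, with a fixed rule for ties.

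A *residue step* updates an agent's iterate $z$ and a scalar $u$ as follows.

1. Compute $a_i=[M^4G_i(z)/u]_{\mathcal L}$ and $r_i=a_i-P[a_i/P]_{\mathcal L}$.
2. Gossip $r_i$ for $M^2$ rounds, and round the result to the nearest $r\in\mathcal F$.
3. Set $\hat g=M^{-4}u\,(r-P[r/P]_{\mathcal F})$.
4. Set $z\leftarrow z-\Lambda\hat g$ and $u\leftarrow M(2\|\hat g\|+M^{-4}u)$.

**Algorithm 2 (exact gradients, horizon $T$).** For $M=2,4,8,\dots$, put $T_M=\lfloor T/(4M)\rfloor$ and $\epsilon_M=8M^9/T$. While $T_M\ge1$, run the following trial.

1. From $(z,u)=(0,M)$, take residue steps for $T_M$ rounds. Freeze $z$ once $u^2\le\epsilon_M$.
2. In one round, check that $z$ equals the iterate of every in-neighbor.
3. Gossip $G_i(z)$ for $T_M$ rounds, and check that the result has squared norm at most $4\epsilon_M$.
4. Flood any failed check for $T_M$ rounds. If you learn of none, stop and output $x$.

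If no trial succeeds, output $0$. Each trial takes at most $T/M$ rounds, so the total is at most $T$.

## 3 Theoretical Analysis

### 3.1 Technical Challenges

- **Unknown cause of slow progress.** Noise and a wrong ratio of stepsizes both cause large displacements. Shrinking the ratio indefinitely would lose the optimal rate.
- **Unreliable measurements.** Under bounded variance, a sample can be zero with high probability while the gradient is large.
- **Unknown diameter.** Agents must restart together without knowing how long a message takes to cross the network.
- **Signed steps.** In the lower bound, a method can try to undo disagreement by stepping backwards.

### 3.2 Assumptions and Definitions

**Assumption 3.1.** $W$ is nonnegative and doubly stochastic, and $\rho=\|W-J\|_2<1$, where $J=\mathbf 1\mathbf 1^\top/n$.

Let $D\ge1$ be the diameter of the directed graph of $W$. Since $|(W^k)_{ij}-1/n|\le\rho^k$, we have $D\le1+\log n/\log(1/\rho)$. We read $1/\log(1/\rho)$ as $0$ when $\rho=0$.

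**Assumption 3.2.** The losses are twice continuously differentiable, and each $l_i$ is $\mu$-strongly convex in $y$. The maps $f_i$, $\nabla f_i$, $\nabla l_i$, $\nabla^2_{xy}l_i$ and $\nabla^2_{yy}l_i$ are $L$-Lipschitz. Also $\|\nabla_yl_i(0,0)\|\le L$ and $\Phi(0)-\inf\Phi\le\Delta$.

These are the loss assumptions of Zhai et al. (2025), with names given to the initial quantities. They allow $\|\nabla_yl_i(x,y^*(x))\|$ to be unbounded.

**Assumption 3.3.** Given the past, the samples $\hat G_i(z)$ are unbiased and independent across agents. They satisfy $\mathbb E\|\hat G_i(z)-G_i(z)\|^2\le\sigma^2(1+\|v\|^2)$, where $0\le\sigma\le L$.

The variance bound follows from bounded variance of the sampled gradients and second derivatives. The condition $\sigma\le L$ can always be met by enlarging $L$.

Throughout, $C$ and $1/c$ denote positive quantities bounded by polynomials in $L$, $1/\mu$ and $\Delta$. They do not depend on $n$, $W$, $T$ or the dimension.

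**Definition 3.4.** A *synchronized stepsize method* has the form
$$
z_{i,t+1}=\sum_jw_{ij}\big(z_{j,t}-\Lambda_tG_j(z_{j,t})\big).
$$
Here $\Lambda_t$ holds three real stepsizes, one each for $x$, $y$ and $v$, shared by all agents. They may depend on the entire problem.

### 3.3 Theoretical Results

Define the residual $R(z)\ge0$ by
$$
R(z)^2=\|\nabla\Phi(x)\|^2+\|y-y^*(x)\|^2+\|v-v^*(x)\|^2 .
$$

**Lemma 3.5 (Descent).** *We have $cR\le\|G\|\le CR$. There are constants $\alpha,M_0\le C$ for which the function*
$$
V(z)=\Phi(x)-\inf\Phi+\alpha\|y-y^*(x)\|^2+\|v-v^*(x)\|^2
$$
*satisfies, for all $M\ge M_0$, $z$ and $\xi$,*
$$
V\big(z-\Lambda(G(z)+\xi)\big)\le V(z)-cM^{-2}R(z)^2+C\|\xi\|^2 .
$$

In Algorithm 1, assign each round to the largest epoch index held by any agent. The *cost* of an epoch is the sum of $\|\nabla\Phi(\bar x_t)\|^2$ over its rounds $t<T$.

**Lemma 3.6 (Cost of Any Epoch).** *Given the history at its first proposal, an epoch $(M,B)$ has expected cost at most $C(M^3B+D)$.*

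**Lemma 3.7 (Survival of a Good Epoch).** *Put $H=\log(2nT)/\log(1/\rho)$. There are a power of two $M_*\le C$ and a constant $C_1\le C$ with the following property. Suppose that*
$$
B\ge B_*:=C_1\big(\sigma\sqrt{T/n}+D+H\big).
$$
*Then, given the history at its first proposal, the epoch $(M_*,B)$ raises an alarm by time $T$ with probability at most $\frac14$.*

**Theorem 3.8.** *Under Assumptions 3.1–3.3, Algorithm 1 satisfies, for every $T\ge1$,*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(\bar x_t)\|^2\le C\left(\frac{\sigma}{\sqrt{nT}}+\frac{\log(2nT)}{T\log(1/\rho)}+\frac{D\log^2(2D)}{T}\right).
$$

**Corollary 3.9.** *This average is at most $\epsilon$ after*
$$
O\Big(\frac{\sigma^2}{n\epsilon^2}\Big)+\widetilde O\Big(\frac1{(1-\rho)\epsilon}\Big)
$$
*rounds. If $\sigma>0$, the first term of Theorem 3.8 dominates after $\widetilde O\big(n/(\sigma^2(1-\rho)^2)\big)$ rounds.*

The term $\sigma/\sqrt{nT}$ matches the known lower bound for zero-respecting algorithms, which already holds for single-level problems (Arjevani et al., 2023; Lu and De Sa, 2021). The next result matches the second term as $T\to\infty$.

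**Theorem 3.10.** *Let $n$ be even, $0<\rho<1$, $W=\rho I+(1-\rho)J$ and $T\ge T_0(\rho)$. There are noiseless problems satisfying Assumption 3.2 with absolute constants $L,\mu,\Delta$ such that the following hold.*

*(a) On one of them, every synchronized stepsize method has*
$$
\min_{t\le T}\|\nabla\Phi(\bar x_t)\|^2\ge\frac{c\log T}{T\log(1/\rho)} .
$$

*(b) On another, this minimum is at least $c(\rho/T)^{2/3}$ whenever the upper-level stepsizes are nonnegative and nonincreasing.*

Idle rounds and simultaneous restarts cannot help, because the theorem bounds every iterate. The hard problems are symmetric, so a common rule based on norms produces synchronized stepsizes on them. Thus (a) applies to Algorithm 1, and (b) shows that changing the exponents of AdaSDBO cannot repair it.

Stepsize inconsistency is normally treated as an error to be controlled. It can also be useful.

**Proposition 3.11.** *Let $n=2$ and $\rho=\frac13$ in Theorem 3.10. Consider any noiseless problem satisfying Assumption 3.2 with $l_i=\frac12y^2$ and $f_i$ independent of $y$. For every $T\ge2$, some nonnegative agent-dependent stepsizes give $\min_{t\le T}\|\nabla\Phi(\bar x_t)\|^2\le C/T$.*

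Residues remove the logarithm on every network.

**Theorem 3.12.** *Let Assumptions 3.1 and 3.2 hold, with exact gradients. Every agent's output in Algorithm 2 satisfies*
$$
\|\nabla\Phi(\hat x)\|^2\le C'/T,
$$
*where $C'$ is polynomial in $L,1/\mu,\Delta,n,1/(1-\rho)$ and independent of the dimension.*

*Suppose also that $\|\nabla\Phi\|^2\ge\lambda(\Phi-\inf\Phi)$ for some $\lambda>0$. Then, for every sufficiently large fixed $M$, residue steps from $(0,M)$ drive $V$ to zero at a linear rate.*

## 4 Conclusions and Limitations

Neither trackers nor knowledge of problem constants is needed for the optimal stochastic rate in decentralized bilevel optimization. With exact gradients, synchronized stepsizes lose exactly a factor $\log T$, and residues recover it.

Our optimality claims concern $T$, $n$ and $\sigma$, and also $\rho$ within Definition 3.4. The constants are polynomial in $L$ and $1/\mu$, but we do not match the best tuned exponents. Both algorithms restart and use several gossip rounds per step. Algorithm 2 needs nearest-point computations in a good lattice, which can be expensive in high dimension. We report no experiments.

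## A Proof Sketch

**Step 1.** The computable quantity $\|G\|$ controls the hypergradient. Displacements therefore limit the cost of every epoch, including badly tuned ones.

**Step 2.** Every sufficiently late stage contains an epoch that probably survives to time $T$. Stage costs grow geometrically, so the first such stage determines the rate.

**Step 3.** In the lower bound, progress is possible only near consensus. A useful step increases a convex potential that later steps can barely decrease. The agents must then wait for gossip to shrink it.

**Step 4.** Residues can be averaged exactly in a fixed number of rounds. All agents can then run the same centralized iteration.

## B Proofs of Supporting Lemmas

### B.1 Basic Properties

Under Assumption 3.2, the maps $y^*$, $v^*$ and $\nabla\Phi$ are $C$-Lipschitz, and $\|v^*\|,\|\nabla\Phi\|\le C$ (Ghadimi and Wang, 2018). Hence $R$ is $C$-Lipschitz and $\|v\|\le C+R(z)$.

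Each $G_i$ is affine in $v$ with bounded, Lipschitz coefficient of $v$. Therefore
$$
\|G_i(z)-G_i(z')\|\le C(1+\|v'\|)\|z-z'\|,\qquad \|G_i(z)\|\le C(1+\|z\|). \tag{1}
$$
Strong convexity gives $\|y^*(0)\|\le L/\mu$, so $V(0)\le C$.

### B.2 Proof of Lemma 3.5

Put $p=y-y^*(x)$, $q=v-v^*(x)$ and $E^2=\|p\|^2+\|q\|^2$. Write $G=(G^x,G^y,G^v)$. Apply (1) with $z'=(x,y^*,v^*)$ and with strong convexity to get
$$
\|G(z)-(\nabla\Phi(x),0,0)\|\le CE,\qquad \langle G^y,p\rangle\ge\mu\|p\|^2,\qquad \langle G^v,q\rangle\ge\mu\|q\|^2-C\|p\|\|q\| .
$$
The first inequality gives $\|G\|\le CR$. The second bounds $\|p\|$ by $C\|G\|$, the third then bounds $\|q\|$, and the first bounds $\|\nabla\Phi\|$. Thus $R\le C\|G\|$.

Let $\beta=1/M\le1$, and mark updated quantities by $+$. The variable $x$ moves by at most $C\beta^2(R+\|\xi\|)$. So $p^+$ and $q^+$ differ from $p-\beta G^y$ and $q-\beta G^v$ by at most $C(\beta\|\xi\|+\beta^2R)$. Define
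$$
\mathcal E=\beta^2ER+\beta^4R^2+\beta E\|\xi\|+\beta^2R\|\xi\|+\|\xi\|^2 .
$$
Smoothness of $\Phi$ and expansion of the squares give
$$
\begin{aligned}
\Phi(x^+)&\le\Phi(x)-\beta^2\|\nabla\Phi(x)\|^2+C\mathcal E,\\
\|p^+\|^2&\le\|p\|^2-2\mu\beta\|p\|^2+C\mathcal E,\\
\|q^+\|^2&\le\|q\|^2-\mu\beta\|q\|^2+C_0\beta\|p\|^2+C\mathcal E,
\end{aligned}
$$
for some $C_0\le C$. Choose $\alpha=(C_0+\mu)/(2\mu)$ and add:
$$
V^+\le V-\beta^2\|\nabla\Phi\|^2-\mu\beta E^2+C\mathcal E .
$$
By Young's inequality, the last term is at most $\frac\mu2\beta E^2+C\beta^3R^2+C\|\xi\|^2$. The remaining negative terms are at most $-\min(1,\mu/2)\beta^2R^2$. They absorb $C\beta^3R^2$ once $M\ge M_0$. ∎

## C Proofs of Theorem 3.8 and Corollary 3.9

### C.1 Synchronization

Let $\theta_e$ be the time at which epoch $e$ is first proposed, with $\theta_1=0$. A label, or a larger one, reaches every agent within $D$ rounds. So no proposal of index $e$ is made after time $\theta_e+D$. By time $\theta_e+2D$, either all labels agree or some agent has a larger index. This has three consequences.

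- **(S1)** At most $2D+1$ rounds assigned to an epoch have unequal labels.
- **(S2)** If all agents hold $(e,\tau)$ at a time $t\ge\tau$, they all started together from $0$ at time $\tau$. Indeed, a late agent would have raised an alarm. At most one label of each index is ever held by all agents.
- **(S3)** If $B_e\ge2D$, all agents hold the same label of index $e$ by the earliest proposed start time. Nobody is late, and the epoch starts simultaneously.

Call a block *common* if all labels agree when it starts. No label changes before such a block ends, and all earlier tests of its epoch were passed.

Number the common blocks of an epoch $k=0,1,\dots$. At the start of block $k$, let $t_k$ be the time, $\bar z_k$ the average iterate, and $\delta_k$ the diameter of $\{z_i\}$. Put $R_k=R(\bar z_k)$. Gossip does not increase the diameter, so the test on $d_i$ gives
$$
\delta_0=0,\qquad \delta_k\le D/t_k^2\quad(k\ge1). \tag{2}
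$$

Let $\hat g_k=\frac1n\sum_ig_i$. Write $\mathbb E_k$ for expectation given the history at time $t_k$, and put $m_k=\mathbb E_k\hat g_k$. Gossip preserves averages, so $\bar z_{k+1}=\bar z_k-\Lambda\hat g_k$. If $\delta_k\le1$, then (1) and Assumption 3.3 give
$$
\|m_k-G(\bar z_k)\|\le C(1+R_k)\delta_k,\qquad
\mathbb E_k\|\hat g_k-m_k\|^2\le C(1+R_k^2)\frac{\sigma^2}{nB}. \tag{3}
$$

The agents' scaled displacements $\Lambda^{-1}(z_i^{\rm old}-z_i)$ average to $\hat g_k$. By Jensen's inequality, if block $k$ is common, then
$$
\sum_{k'<k}\|\hat g_{k'}\|^2\le\frac1n\sum_iA_i\le M^3. \tag{4}
$$

### C.2 Proof of Lemma 3.6

Choose $c_1\in(0,1]$ small enough that $\delta_k\le c_1$, together with (3) and Lemma 3.5, implies
$$
R_k\le C(\|m_k\|+\delta_k),\qquad \mathbb E_k\|\hat g_k\|^2\le C(1+\|m_k\|^2). \tag{5}
$$
The second inequality uses $\sigma\le L$. Call a common block *late* if $t_k\ge D/c_1$. By (2), late blocks have $\delta_k\le c_1/t_k$.

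Each round costs at most $C$, since $\nabla\Phi$ is bounded. The following rounds therefore cost at most $C(B+D)$ in total:

- rounds with unequal labels;
- the wait before the start time;
- common blocks that are not late;
- the last common block.

During block $k$, the average iterate is $\bar z_k$ or $\bar z_{k+1}$. So the remaining cost is at most $2B\sum_k\|\nabla\Phi(\bar x_k)\|^2$, summed over late blocks.

For a late block, put $a_k=\mathbb E_k\min(1,\|\hat g_k\|^2)$. The conditional probability that $\|\hat g_k\|>1$ is at most $a_k$. Splitting on this event and applying Cauchy–Schwarz gives
$$
\|m_k\|\le\sqrt{a_k}+\sqrt{a_k\,\mathbb E_k\|\hat g_k\|^2}\le C\sqrt{a_k}\,(1+\|m_k\|).
$$
Hence $\min(1,\|m_k\|^2)\le Ca_k$. With (5) and boundedness of $\nabla\Phi$, this yields
$$
\|\nabla\Phi(\bar x_k)\|^2\le C\min(1,R_k^2)\le C(a_k+t_k^{-2}).
$$

By (4), $\sum_k\min(1,\|\hat g_k\|^2)\le M^3+1$ on every sample path. Whether block $k$ is common and late is known at time $t_k$. The tower property therefore bounds the expectation of $\sum_ka_k$ by $M^3+1$. Since $\sum_kt_k^{-2}\le2$, the lemma follows. ∎

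### C.3 Proof of Lemma 3.7

Let $M\ge M_0$ and $B\ge B_*$. We take $C_1$ to be a sufficiently large constant multiple of $M$, and fix $M$ below. The constants $C$ in this proof do not depend on $M$.

By (S3), the epoch starts simultaneously at $0$. Call a block *live* if it is common and is scheduled to end by time $T$. This is known when the block starts. There are at most $T/(2B)$ live blocks. We may assume that there is at least one, so $T\ge2C_1$.

**The average displacement.** Put $\varepsilon_k=\sigma^2/(nB)+\delta_k^2$. Since $t_k\ge2Bk$, (2) gives $\delta_k\le1/(C_1k^2)$ for $k\ge1$. Summing over live blocks,
$$
\sum_k\varepsilon_k\le\frac{\sigma^2T}{2nB^2}+\frac2{C_1^2}\le\frac3{C_1^2}.
$$
By (3), the error $\xi_k=\hat g_k-G(\bar z_k)$ satisfies $\mathbb E_k\|\xi_k\|^2\le C(1+R_k^2)\varepsilon_k$. When $C_1/M$ is large enough, Lemma 3.5 gives
$$
\mathbb E_kV(\bar z_{k+1})\le V(\bar z_k)-\tfrac c2M^{-2}R_k^2+C\varepsilon_k .
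$$
Sum over live blocks, using $V\ge0$ and $V(0)\le C$. This yields $\mathbb E\sum_kR_k^2\le CM^2$, and hence $\mathbb E\sum_k\|\hat g_k\|^2\le CM^2$.

By Markov's inequality, we can now fix a power of two $M=M_*\le C$ such that, with probability at least $\frac78$,
$$
\sum_k\|\hat g_k\|^2\le M^3/4. \tag{6}
$$

**The disagreement.** At the start of a live block, (4) gives $\|\bar z_k\|\le\sqrt{TM^3}$. By (1) and Assumption 3.3,
$$
\mathbb E_k\sum_i\|z_i-\Lambda g_i\|^2\le CnTM^3 .
$$
The next $B-1$ gossip rounds contract the disagreement by the factor $\rho^{B-1}\le(2nT)^{-C_1}$. Apply Markov's inequality and a union bound. Except with probability
$$
CnT^6M^3(2nT)^{-2C_1}\le\tfrac18,
$$
in every live block every agent is within $1/(2T^2)$ of the average, both before and after the last averaging.

**The tests.** Suppose that this event and (6) both hold. Then $d_i\le T^{-2}\le t^{-2}$ in every live block. Each scaled displacement has norm at most $\|\hat g_k\|+M^2T^{-2}$. Therefore
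$$
A_i\le M^3/2+2M^4T^{-3}\le M^3 .
$$
No alarm is raised by time $T$. ∎

### C.4 Summing over Stages

By Lemma 3.6, the expected cost of stage $j$ is at most $C(2^j+(j+1)D)$ times the probability that the stage is reached before time $T$.

Put $j_*=\lceil\log_2(M_*^4B_*)\rceil$. Each stage $j\ge j_*$ contains the epoch $(M_*,2^j/M_*^4)$, to which Lemma 3.7 applies. No epoch index is skipped, because index $e+1$ is proposed only by an alarm in epoch $e$. So stage $j_*+k$ is reached before time $T$ with probability at most $4^{-k}$. Consequently,
$$
\sum_{t<T}\mathbb E\|\nabla\Phi(\bar x_t)\|^2\le C(2^{j_*}+Dj_*^2).
$$
If $2^{j_*}\le D^2$, then $Dj_*^2\le CD\log^2(2D)$. Otherwise, $Dj_*^2\le2^{j_*/2}j_*^2\le C2^{j_*}$. Since $2^{j_*}\le CB_*$, Theorem 3.8 follows.

Corollary 3.9 follows from $\log(1/\rho)\ge1-\rho$ and the bound on $D$ in Section 3.2. ∎

## D Proof of Theorem 3.10

### D.1 The Hard Problem

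Fix smooth functions on $\mathbb R$, with bounded first and second derivatives, as follows.

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- $\kappa$ satisfies $-1\le\kappa'\le0$ and $\kappa(1)=0$. Also $\kappa'=-1$ on $[-\frac12,\frac12]$ and $\kappa'=0$ outside $(-1,1)$. Thus $0\le\kappa\le2$.
- $\nu$ is nonnegative and nonincreasing, with $\nu'=0$ on $[-\frac14,\frac14]$. On $(-\infty,-\frac12]\cup[\frac12,1]$ it satisfies $\nu'\le-1-4\|\psi'\|_\infty$.

For a large integer $N$, put $r=N^{-1/2}$ and $\delta=2\sqrt r$. Write $x=(u,w)$, with $u=(a,b)\in\mathbb R^2$ and $w\in\mathbb R^N$. Put $s=w/r$ and $s_0=1$. Define
$$
\begin{aligned}
\phi(a)&=\delta\big[\psi(a/\delta)-\psi(-a/\delta)\big], & \Omega(b)&=4\delta\,\kappa\big(-b/(4\delta)\big),\\
h(u)&=-\kappa\big(a+\phi(a)\Omega(b)\big), & \Gamma(u)&=1-\psi(\|u\|^2/r^2),\\
\Pi(s)&=\sum_{k=1}^N\nu(s_k)+\sum_{k=1}^{N-1}\kappa(s_k)\psi(s_{k+1}), & \Theta(s)&=\sum_{k=1}^N\psi(s_{k-1})\kappa(s_k),
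\end{aligned}
$$
and
$$
F(u,w)=h(u)+r^2\big[\Pi(s)-\Gamma(u)e^{-\Theta(s)}\big].
$$
Half of the agents hold $f_i=F(u,w)$, and the others hold $f_i=F(-u,w)$. All hold $l_i=\frac12y^2$, so the upper-level direction is $\nabla f_i$.

We check Assumption 3.2. The product $\phi\Omega$ has bounded gradient and Hessian, and hence so does $h$. The Hessians of $\Pi$ and $\Theta$ are tridiagonal with bounded entries. Since $\Theta\ge0$, this gives $\|\nabla\Theta\|^2\le C\Theta$. Thus $e^{-\Theta}$ has bounded gradient and Hessian, and $\|\nabla^2F\|\le C$. Each derivative $\partial F/\partial w_k$ is $O(r)$, so $\|\nabla F\|\le C$. Finally, $F\ge-3$ and $F(0)\le\nu(0)$. All these constants are absolute.

Let $\eta_t$ be the upper-level stepsize. By symmetry, the agents hold $(\pm u_t,w_t)$, where
$$
u_{t+1}=\rho\,(u_t-\eta_t\nabla_uF),\qquad w_{t+1}=w_t-\eta_t\nabla_wF .
$$
Their average is $(0,w_t)$, and $\nabla_w\Phi(0,w)=\nabla_wF(0,w)$. Omitting terms with index $N+1$, we have
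$$
\frac1r\frac{\partial F}{\partial w_k}=\nu'(s_k)+\kappa'(s_k)\psi(s_{k+1})+\kappa(s_{k-1})\psi'(s_k)
+\Gamma e^{-\Theta}\big[\psi(s_{k-1})\kappa'(s_k)+\psi'(s_k)\kappa(s_{k+1})\big]. \tag{7}
$$

### D.2 An Unfinished Chain Has a Large Gradient

Suppose that $|s_N|\le\frac14$. We show that $\|\nabla_wF(0,w)\|\ge e^{-2}r$.

If some $s_k$ lies in $(-\infty,-\frac12]\cup[\frac12,1]$, then (7) is at most $-1$. Otherwise, each coordinate is *low* ($|s_k|<\frac12$) or *high* ($s_k>1$), and every $\psi'(s_k)$ vanishes.

If a low coordinate $k$ is followed by a high one, then (7) is again at most $-1$. In the remaining case, all high coordinates precede all low ones. For the first low coordinate $k$, we have $\Theta=\kappa(s_k)\le2$, so (7) is at most $-e^{-2}$.

### D.3 Progress Requires Consensus

Call round $t$ a *visit* if $\|u_t\|<r$. At all other rounds, $\Gamma$ and $\nabla\Gamma$ vanish. Let $t_0=0$, and let $t_k$ be the first time at which $|s_k|>\frac14$.

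By (7) and induction, $s_k=\dots=s_N=0$ at all times up to and including $t_{k-1}$. Before time $t_k$, (7) then gives $|\partial F/\partial w_k|\le r\Gamma(u)$. Hence, whenever $t_k$ is finite,
$$
\sum_{\text{visits }t\in[t_{k-1},\,t_k)}|\eta_t|>\tfrac14. \tag{8}
$$

### D.4 Disagreement Cannot Be Undone

Take $N$ large enough that $\delta\le1-\rho$ and $\sqrt r\le\rho$. Require also that $r^2\|\nabla\Gamma\|\le\delta/4$ everywhere, which is possible because the left side is $O(r)$.

Define the potential $Q(a,b)=\delta|a|-b$. Its role resembles that of local time in Tanaka's formula. Let $u'=(a',b')=u-\eta\nabla_uF$, for any real $\eta$. We claim that
$$
Q(u)\ge-\delta\quad\Longrightarrow\quad Q(u')\ge\min\{Q(u),2\delta\}-\delta^2. \tag{9}
$$

At a visit, $\nabla_uF$ is within $\delta/4$ of $(1,0)$. So $|a'|\ge|\eta|/2-r$ and $b'\le r+\delta|\eta|/4$, which gives
$$
Q(u')\ge\delta|\eta|/4-2r. \tag{10}
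$$
Since $Q(u)\le2r$ and $4r=\delta^2$, this proves (9) at a visit.

Elsewhere, $\nabla_uF=\nabla h$, and we may assume that it is nonzero. Then $|a|\le|a+\phi\Omega|<1$. The step follows a line of slope
$$
m=\frac{\phi(a)\Omega'(b)}{1+\phi'(a)\Omega(b)},\qquad |m|\le\delta,\quad ma\ge0 .
$$
Therefore $Q(u')=\delta|a'|-b-m(a'-a)\ge ma-b$. There are three cases.

- If $|a|\le\delta$, then $ma-b\ge Q(u)-\delta^2$.
- If $b\le-2\delta$, then $ma-b\ge2\delta$.
- Otherwise, $|a|>\delta$ and $-2\delta<b=\delta|a|-Q(u)\le2\delta$. Then $m=\delta\operatorname{sign}(a)$, so $ma-b=Q(u)$.

This proves (9).

Put $\omega=\delta^2/(1-\rho)\le\delta$. Gossip multiplies $Q$ by $\rho$. So, for $0\le q\le2\delta$, (9) gives
$$
Q(u_t)\ge q-\omega\quad\Longrightarrow\quad Q(u_{t+1})\ge\rho q-\omega .
$$
Let $K\ge1$, and suppose that round $t$ is a visit with $|\eta_t|\ge1/(4K)$. By (10) and this implication,
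$$
Q(u_{t+k})\ge\frac{\rho^K\delta}{16K}-\omega\qquad(1\le k\le K).
$$
A visit requires $Q\le2r\le\omega$. Hence none of the next $K$ rounds is a visit, provided that
$$
\rho^K>\frac{32K\delta}{1-\rho}. \tag{11}
$$

### D.5 Conclusion

**(a)** Take $K=\lfloor\log T/(8\log(1/\rho))\rfloor$ and $N=2\lceil T/K\rceil$. Then $\rho^K\ge T^{-1/8}$ and $\delta\le2(K/T)^{1/4}$, so (11) holds for large $T$.

Suppose that $t_{k+1}\le t_{k-1}+K<\infty$. By (8), some visit in $[t_{k-1},t_k)$ has $|\eta_t|\ge1/(4K)$, and another visit lies in $[t_k,t_{k+1})$. This contradicts Section D.4.

Therefore $t_N>KN/2\ge T$. By Section D.2, $\|\nabla\Phi(\bar x_t)\|^2\ge e^{-4}/N\ge cK/T$ for all $t\le T$.

**(b)** We have $\partial_aF\ge0$ everywhere, and $\partial_aF\ge\frac12$ when $|a|\le\delta/2$. For nonnegative stepsizes, it follows that $a_t\le0$ and
$$
|a_{t+1}|=\rho\big(|a_t|+\eta_t\,\partial_aF\big).
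$$
If $t\ge1$ is a visit, then $|a_{t-1}|\le r/\rho\le\delta/2$. Hence $\eta_t\le\eta_{t-1}\le2r/\rho$.

If $t_N\le T$, summing (8) over $k\ge2$ gives $(N-1)/4<2rT/\rho$. This fails for $N=\lceil(16T/\rho)^{2/3}\rceil$. Section D.2 completes the proof. ∎

## E Proof of Theorem 3.12

Let $M\ge M_1:=\max\{n,\ 1/(1-\rho),\ C\}$, where $C$ is sufficiently large.

### E.1 Exact Decoding

Suppose that all agents hold the same $(z,u)$, with $u>0$ and $u\ge\|G(z)\|$. The covering property gives
$$
\|\bar a-M^4G(z)/u\|\le1,\qquad \|\bar a\|\le2M^4,\qquad \|r_i\|\le P .
$$

Two distinct points of $\mathcal F$ differ by a nonzero element of $\frac1{mm'}\mathcal L$, for some $m,m'\le M$. They are therefore at least $1/(2M^2)$ apart.

Each $r_i$ lies in $\mathcal L$, so $\bar r\in\mathcal F$. After gossip, each agent's distance from $\bar r$ is at most
$$
\rho^{M^2}\sqrt n\,P\le16M^7e^{-M}<\frac1{4M^2}.
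$$
Thus every agent recovers $r=\bar r$.

Put $b_i=[a_i/P]_{\mathcal L}$. Then $\bar r/P=\bar a/P-\bar b$, where $-\bar b\in\mathcal F$ and $\|\bar a\|/P\le1/(8M^2)$. Hence $[\bar r/P]_{\mathcal F}=-\bar b$. All agents therefore obtain the same vector $\hat g=M^{-4}u\bar a$, and
$$
\|\hat g-G(z)\|\le M^{-4}u. \tag{12}
$$
The size of the individual vectors $G_i(z)$ played no role.

### E.2 Descent

Write $G_k=G(z_k)$. Initially, $u_0=M\ge\|G_0\|$. Since $R$ is Lipschitz, Lemma 3.5 and (12) give
$$
\|G_{k+1}\|\le C(\|G_k\|+\|\hat g_k\|)\le C(2\|\hat g_k\|+M^{-4}u_k)\le u_{k+1}.
$$
By induction, Section E.1 applies at every step.

The update of $u$, Lemma 3.5 and (12) also give
$$
u_{k+1}^2\le8M^2\|G_k\|^2+\tfrac12u_k^2,\qquad
V(z_{k+1})\le V(z_k)-cM^{-2}\|G_k\|^2+CM^{-8}u_k^2 .
$$
For $U_k=V(z_k)+M^{-5}u_k^2$ and $M\ge M_1$, it follows that
$$
U_{k+1}\le U_k-\tfrac14M^{-5}\big(\|G_k\|^2+u_k^2\big). \tag{13}
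$$
Since $U_0\le M/4$, we obtain $\sum_ku_k^2\le M^6$.

Under the additional inequality in the theorem, $V(z_k)$ is at most a constant times $\|G_k\|^2$. Then (13) is a linear contraction, which proves the second claim.

### E.3 The Trials

Let $M_2\le2M_1$ be the first power of two that is at least $M_1$. Assume that $T\ge T_1$, a sufficiently large polynomial in $M_2$.

Every trial with $M\le M_2$ has $T_M\ge D$, so all agents reach the same decision. If such a trial succeeds, all agents hold the same $z$. The gossiped vectors average to $G(z)$, so Jensen's inequality gives $\|G(z)\|^2\le4\epsilon_M$. Hence $\|\nabla\Phi(x)\|^2\le CM_2^9/T$.

It remains to show that the trial $M=M_2$ succeeds if it is reached. It allows at least $T/(8M^3)$ residue steps. Since $\sum_ku_k^2\le M^6$, all agents freeze at a common point with $\|G(z)\|^2\le u^2\le\epsilon_M$.

At this point, $\|z\|\le2\sum_ku_k\le2M^3\sqrt T$. By (1), the gossip error in step 3 of the trial is at most $C\rho^{T_M}M^3\sqrt{nT}$. This is below $\sqrt{\epsilon_M}$ for $T\ge T_1$, so every check passes.

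For $T<T_1$, the bound follows from $\|\nabla\Phi\|^2\le C\le CT_1/T$. ∎

## F Proofs of Propositions 2.1 and 3.11

**Proposition 2.1.** By induction, the two agents have equal iterates and equal accumulators, and $a_t=y_t=0$. Their lower-level directions have norm $1$, and their upper-level directions have norm at least $1$.

So both $m^x$ and $m^y$ are at least $\sqrt{t+1}$ in round $t$. The upper-level stepsize therefore satisfies $\eta_t\le\gamma_x/(t+1)$. This holds for any projection set, because $v$ does not enter the upper-level direction.

Now $w_{t+1}=w_t+\eta_t/(1+e^{w_t})$ and $w_t\ge0$. Hence
$$
e^{w_{t+1}}\le e^{w_t}\exp(\eta_te^{-w_t})\le e^{w_t}+e^{\gamma_x}\eta_t .
$$
Summing gives $e^{w_t}\le1+\gamma_xe^{\gamma_x}(1+\log(t+1))$. Finally, $\|\nabla\Phi(\bar x_t)\|=1/(1+e^{w_t})$. ∎

**Proposition 3.11.** Put $\eta=1/(2L)$. Agent 1 uses stepsize $\eta$ in even rounds, and agent 2 uses it in odd rounds. All other stepsizes are zero.

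Let $p_t$ be the active agent's iterate, $g_t$ its gradient, and $q_t$ the other agent's iterate. Then
$$
p_{t+1}=\tfrac13(p_t-\eta g_t)+\tfrac23q_t,\qquad q_{t+1}=\tfrac23(p_t-\eta g_t)+\tfrac13q_t .
$$
Put $d_t=p_{t+1}-p_t$ and eliminate $q_t$. For $t\ge1$, this gives
$$
3d_t+d_{t-1}=-\eta(g_t+g_{t-1}).
$$
The two gradients belong to different agents, so $\|g_t+g_{t-1}-2\nabla\Phi(p_t)\|\le L\|d_{t-1}\|$. Therefore
$$
\|\nabla\Phi(p_t)+L(3d_t+d_{t-1})\|\le\tfrac L2\|d_{t-1}\| .
$$
Smoothness now yields
$$
\Phi(p_{t+1})-\Phi(p_t)\le-\tfrac74L\|d_t\|^2+\tfrac34L\|d_{t-1}\|^2 .
$$
Thus $\sum_tL^2\|d_t\|^2\le C$. Some round $1\le t<T$ has $\|\nabla\Phi(p_t)\|^2+L^2\|d_t\|^2\le C/T$.

Halve the active stepsize in that round. The next network average is then $p_t+\frac34d_t$, and its squared gradient norm is at most $C/T$. ∎
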